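\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the convergence and the rate of parallel block symmetric Gauss--Seidel methods for upwind discretizations of the linearized Euler equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the block symmetric Gauss--Seidel method, its under-relaxed form, and a parallel version of both. The matrices come from first-order upwind schemes for symmetric hyperbolic systems on Cartesian grids with inflow boundary data. For constant coefficients, and any splitting of the flux matrices into positive semidefinite parts with positive definite total sum, we prove convergence in every dimension, on every finite grid and for every partition into subdomains. No damping or pseudo-time step is needed.

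We then determine the rate for the Euler equations, linearized at a uniform flow, on a cube with $n$ cells per side. Suppose that no velocity component is zero or has the modulus of the sound speed, and that the subdomains form a regular array of boxes. For the LU-SGS splitting of Yoon and Jameson, the number of iterations needed to halve the error is of exact order $n$, uniformly in the number of subdomains, if and only if the Mach number differs from one. At Mach one it is at least of order $n^{4/3}$. The same holds for the characteristic splitting with any fixed under-relaxation. For that splitting without relaxation, and away from Mach one, the serial method has convergence factor at most $1-\gamma/n$ with $\gamma>0$. A convergence theorem for slowly varying coefficients with a positive zero-order term is also given.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\Z^d$ be finite. We are concerned with the linear system
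\begin{equation}\label{sys}
Mx=b,\qquad (Mx)_p=Cx_p-\sum_{l=1}^d\bigl(A_l^+x_{p-e_l}+A_l^-x_{p+e_l}\bigr),\quad p\in\Omega,
\end{equation}
where $x_p\in\C^k$, and $x_p=0$ for $p\notin\Omega$. The blocks $A_l^\pm$ are Hermitian positive semidefinite, and $C=\sum_{l=1}^d(A_l^++A_l^-)$ is positive definite. This is the upwind scheme for the steady symmetric hyperbolic system $\sum_lA_l\partial_lw=f$ with $A_l=A_l^+-A_l^-$. For $d=2$ and a rectangle it contains the block tridiagonal model of the Euler equations treated in \cite{EM,Na,ZLX}.

Elsner and Mehrmann \cite{EM} introduced generalized $M$-matrices in order to prove convergence of the block Jacobi and Gauss--Seidel methods for such systems. Nabben \cite{Na} extended their work to generalized $H$-matrices. Zhang, Luo and Xu \cite{ZLX} studied parallel multisplitting and AOR methods for the same matrices, and compared their speeds experimentally. Their paper is our starting point, although we use none of its theorems.

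Two questions remain. The first concerns the method that flow solvers commonly use: a forward sweep followed by a backward sweep, known as symmetric Gauss--Seidel or LU-SGS \cite{YJ}. Alefeld and Varga \cite{AV} proved convergence of symmetric sweeps for scalar $H$-matrices, a hypothesis which \eqref{sys} need not satisfy. Mulder \cite{Mu} found that symmetric \emph{line} Gauss--Seidel is unstable for the upwind Euler equations, and turned to a damped point method. Reusken \cite{Re} analysed the symmetric block method in one space dimension. We know of no convergence proof for the undamped method applied to \eqref{sys} in higher dimensions.

The second question is how the number of iterations grows with the grid and with the number of processors. Errors are expected to leave by convection through the boundary, as discussed in one dimension by Koren and van Leer \cite{KL}. In subsonic flow, however, waves travel in all directions and no ordering of the cells follows them. Dolean, Lanteri and Nataf \cite{DLN} analysed a Schwarz method with two subdomains by Fourier transform. We know of no sharp bound for point relaxation on a multidimensional grid.

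We now describe the methods. Fix $0<\omega\le1$, and put $e_0=0$ and $A_0^\pm=(\omega^{-1}-1)C$. Define
\begin{equation}\label{PQ}
P=\sum_{l=0}^dA_l^+,\qquad Q=\sum_{l=0}^dA_l^-,\qquad D=P+Q,
\end{equation}
\[
(Lx)_p=\sum_{l=0}^dA_l^+x_{p-e_l},\qquad (Ux)_p=\sum_{l=0}^dA_l^-x_{p+e_l}\qquad(p\in\Omega),
\]
so that $M=D-L-U$. Partition $\Omega$ into subdomains. Write $L=L_0+L_1$ and $U=U_0+U_1$, where $L_1,U_1$ hold the blocks that join different subdomains. Given $x^0$, set $y^0=x^0$ and $u^0=Ux^0$, and compute for $m\ge1$
\begin{equation}\label{it}
\begin{aligned}
Dy^m&=b+\ell^m+u^{m-1},&\qquad \ell^m&=L_0y^m+L_1y^{m-1},\\
Dx^m&=b+\ell^m+u^m,& u^m&=U_0x^m+U_1x^{m-1}.
\end{aligned}
\end{equation}
The first line is a forward sweep and the second a backward sweep, both with diagonal block $C/\omega$. The subdomains work independently and exchange data once per iteration.

With one subdomain, \eqref{it} is the block SSOR method, and for $\omega=1$ it is the block symmetric Gauss--Seidel method. With several subdomains it differs from the usual hybrid method, which freezes all interface values at $x^{m-1}$. Here each partial flux $\ell^m$ or $u^m$ is computed once and reused unchanged in the next sweep.

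Theorem~\ref{conv} shows that \eqref{it} always converges. Theorem~\ref{rate} shows that the convergence factor on a box of side $n$ is at most $1-\gamma/n$, under two conditions on the matrices $A_l$ and under conditions on the splitting and the partition. Theorem~\ref{lower} gives the matching lower bound on the iteration count when $P$ and $Q$ are definite.

The serial method can be read as a Peaceman--Rachford iteration with two \emph{different} matrix parameters $Q$ and $P$. The classical argument for a single parameter \cite{Ke} therefore does not apply. We show that both sweeps are nevertheless nonexpansive in one norm on the partial fluxes, whose weight is the parallel sum $PD^{-1}Q$. Our bookkeeping of interface energy is in the spirit of Despr\'es \cite{De}. The rate comes from a positive commutator argument of the type introduced by Mourre \cite{Mo}. A division lemma in the style of Malgrange \cite{Ma} controls its boundary terms, including those at corners.

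Section 2 fixes notation, and Section 3 contains the general theorems. Section 4 applies them to the Euler equations and treats variable coefficients. Section 5 gives examples of slower convergence, and Section 6 concludes.

\section{Preliminaries}

For Hermitian matrices, $X>0$ and $X\ge0$ mean positive definite and semidefinite. Grid functions are extended by zero to $\Z^d$. We write $\|z\|_X^2=\sum_pz_p^*Xz_p$, $\|z\|=\|z\|_I$, and
\[
(\nabla_lz)_p=z_p-z_{p-e_l}\quad(1\le l\le d),\qquad (\nabla_0z)^m=z^m-z^{m-1}.
\]
Further, $A(\xi)=\sum_{l=1}^d\xi_lA_l$ and $\mathbf 1=(1,\dots,1)$.

The constants $K,\gamma>0$, and those implied by $\lesssim$, may change from line to line. Unless stated otherwise they depend only on the blocks $A_l^\pm$ and on $\omega$. They never depend on the grid, the partition or the data.

Summation by parts gives $2\re\langle Mx,x\rangle=\sum_{l\ge1}\|\nabla_lx\|^2_{A_l^++A_l^-}$. If this vanishes, then $(A_l^++A_l^-)x=0$ for every $l\ge 1$, and so $x=0$. Hence \eqref{sys} has a unique solution $x^*$. Note that $P,Q>0$ whenever $\omega<1$.

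\begin{definition}\label{def}
The system \eqref{sys} is \emph{noncharacteristic} if $A_1,\dots,A_d$ are invertible. A vector $\nu\in\R^d$ is a \emph{downstream direction} if $A(\nu)$ is positive definite on $\ker A(\xi)$ for every $\xi\in\R^d\setminus\{0\}$.
\end{definition}

The method and these properties are invariant under a simultaneous congruence of the blocks. In the proofs of Section 3 we therefore assume $D=I$. Then $P$ and $Q=I-P$ commute, and we put $W=PQ\ge0$.

The errors satisfy \eqref{it} with $b=0$. By a \emph{homogeneous solution} we mean a solution of \eqref{it} with $b=0$ and arbitrary $x^0,y^0,u^0$, subject only to $u^0_p\in\operatorname{range}Q$. This class is invariant under forward shifts in $m$. For such a solution write
\[
\ell^m=P\alpha^m,\qquad u^m=Q\beta^m,
\]
where $\alpha^m$ and $\beta^m$ take values in the ranges of $P$ and $Q$.

Two neighbouring points form a \emph{cut} if they belong to $\Omega$ and to different subdomains. For $l\ge1$, $m\ge 1$ and $p\in\Z^d$ define the jumps
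\[
(J_l^+y^m)_p=y_p^m-y_{p-e_l}^{m'},\qquad (J_l^-x^m)_p=x_p^m-x_{p+e_l}^{m'},
\]
where $m'=m-1$ if the two points form a cut and $m'=m$ otherwise. Put
\[
\Gamma_m^+=\sum_{l\ge1}\|J_l^+y^m\|^2_{A_l^+},\qquad \Gamma_m^-=\sum_{l\ge1}\|J_l^-x^m\|^2_{A_l^-},
\]
\[
S_m^+=\sum_{\{p,p+e_l\}\text{ cut}}(y_p^m)^*A_l^+y_p^m,\qquad
S_m^-=\sum_{\{p,p-e_l\}\text{ cut}}(x_p^m)^*A_l^-x_p^m .
\]
The \emph{energy} and the \emph{dissipation} are
\[
N_m=\|\beta^m\|_W^2+S_m^++S_m^-,\qquad
\Delta_m=\Gamma_m^++\Gamma_m^-+\|\beta^{m-1}-\alpha^m\|_W^2+\|\alpha^m-\beta^m\|_W^2 .
\]
For the initialization used in \eqref{it} we have $N_0\lesssim\|x^0\|^2$.

We shall also use Finsler's lemma: if $X$ is Hermitian and positive definite on the kernel of $Y\ge0$, then $X+KY>0$ for all large $K$.

\section{Main results}

We begin with the energy inequality, which gives convergence.

\begin{lemma}\label{energy}
Every homogeneous solution satisfies, for $m\ge1$,
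\[
N_{m-1}-N_m\ge\gamma\Delta_m,\qquad \|\alpha^m\|_W^2\le N_{m-1}.
\]
\end{lemma}

\begin{proof}
Consider the forward sweep. Write $y=y^m$, $\alpha=\alpha^m$, $\beta=\beta^{m-1}$ and $\delta=\beta-\alpha$. Since $y=P\alpha+Q\beta$ and $P+Q=I$,
\[
h:=Py-\ell^m=W\delta,\qquad \alpha+\beta=2y+(P-Q)\delta .
\]
Consequently
\begin{equation}\label{id}
\|\beta\|_W^2-\|\alpha\|_W^2=\re\langle W\delta,\alpha+\beta\rangle
=2\re\langle h,y\rangle+\|\delta\|_{WP}^2-\|\delta\|_{WQ}^2 .
\end{equation}
On $\Omega$ we also have $h=\sum_{l\ge1}A_l^+J_l^+y$. Apply the identity
\[
2\re w^*X(w-w')=w^*Xw-w'^*Xw'+(w-w')^*X(w-w')
\]
to each term of $2\re\langle h,y\rangle$. The first two terms on the right cancel along edges inside a subdomain. Across cuts they give $S_m^+-S_{m-1}^+$. On edges leaving $\Omega$ they give the terms of $\Gamma_m^+$ with $p\notin\Omega$. Thus
\begin{equation}\label{tel}
2\re\langle h,y\rangle=\Gamma_m^++S_m^+-S_{m-1}^+ .
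\end{equation}
By the Cauchy--Schwarz inequality,
\[
\|\delta\|_{WQ}^2=\|Q\delta\|_P^2=\langle h,Q\delta\rangle\le(\Gamma_m^+)^{1/2}\|Q\delta\|_P ,
\]
so $\|\delta\|^2_{WQ}\le\Gamma_m^+$. Choose $0<\gamma\le1/2$ with $WP\ge2\gamma W$, which is possible because $\ker P\subset\ker W$. As $WQ\le W$, we obtain
\begin{align*}
\bigl(\|\beta\|_W^2+S_{m-1}^+\bigr)-\bigl(\|\alpha\|_W^2+S_m^+\bigr)
&=\bigl(\Gamma_m^+-\|\delta\|_{WQ}^2\bigr)+\|\delta\|_{WP}^2\\
&\ge\gamma\bigl(\Gamma_m^++\|\delta\|_W^2\bigr).
\end{align*}
This gives the second assertion. For the backward sweep, interchange $P$ with $Q$ and the superscripts $\pm$. The weight $W$ does not change. Hence $Qx^m-u^m=W(\alpha^m-\beta^m)$ and
\[
\bigl(\|\alpha^m\|_W^2+S_{m-1}^-\bigr)-\bigl(\|\beta^m\|_W^2+S_m^-\bigr)
\ge\gamma\bigl(\Gamma_m^-+\|\alpha^m-\beta^m\|_W^2\bigr).
\]
Adding the two inequalities gives the first assertion.
\end{proof}

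\begin{theorem}\label{conv}
Let $0<\omega\le1$ and $\Omega\subset\{1,\dots,n\}^d$. For every partition of $\Omega$ and every $x^0$, the method \eqref{it} converges to $x^*$, and
\[
\|x^m-x^*\|\le Kn\,e^{-m/(Kn^2)}\|x^0-x^*\| .
\]
If $P,Q>0$, the factor $n$ in front of the exponential can be omitted.
\end{theorem}

\begin{proof}
Take a homogeneous solution. Lemma~\ref{energy} gives $\sum_{m\ge1}\Delta_m\lesssim N_0$.

Fix $l\ge1$. Starting from $(p,m)$ with $p\in\Omega$, move repeatedly in the direction $e_l$, and increase $m$ by one at each cut. After at most $n$ steps we leave $\Omega$. Thus $-y_p^m$ is a sum of at most $n$ jumps $J_l^+y$, and each jump occurs for at most $n$ starting points. The same argument applies to $x$ in the direction $-e_l$. Therefore
\begin{equation}\label{poinc}
\sum_{m\ge1}\bigl(\|y^m\|_{A_l^+}^2+\|x^m\|_{A_l^-}^2\bigr)\lesssim n^2N_0 .
\end{equation}
This also holds for $l=0$. For $\omega=1$ there is nothing to prove. For $\omega<1$ we have $W>0$, so $\|x^m-y^m\|^2=\|Q(\beta^m-\beta^{m-1})\|^2\lesssim\Delta_m$. Summing \eqref{poinc} over $l\ge1$ and using $C>0$ then bounds $\sum_m(\|x^m\|^2+\|y^m\|^2)$.

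The bounds \eqref{poinc} control $S_m^\pm$, $\|\ell^m\|^2$ and $\|u^m\|^2$, up to the terms $S_0^\pm\le N_0$. Since $x^m=\ell^m+u^m$, we get
\[
\sum_{m\ge1}\bigl(N_m+\|x^m\|^2\bigr)\lesssim n^2N_0 .
\]
The same holds from any starting time, and $N_m$ is nonincreasing. So $N_m$ is halved every $Kn^2$ steps. Moreover,
\begin{equation}\label{xN}
\|x^m\|^2\lesssim n^2N_{m-1}\ \text{ in general},\qquad \|x^m\|^2\lesssim N_{m-1}\ \text{ if }P,Q>0 .
\end{equation}
The second bound follows from $x^m=P\alpha^m+Q\beta^m$ and Lemma~\ref{energy}. This proves the theorem.
\end{proof}

The factor $n^2$ accounts only for numerical viscosity. The next three lemmas capture the transport of errors out of the domain.

\begin{lemma}\label{symbol}
Let $\nu$ be a downstream direction. Let $H_0\ge0$ be such that $A(\mathbf 1)$ is positive definite on $\ker H_0$. Then there are a map $a:\R^d\to\R^d$ with $a-\nu\in C_c^\infty$, and constants $K,\gamma>0$ depending also on $H_0$, such that
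\begin{equation}\label{sym}
A(a(\eta))+K\,\frac{(A(\eta)+H)^2}{1+|\eta|^2}\ge\gamma I
\end{equation}
for all $\eta\in\R^d$ and all Hermitian $H$ in a neighbourhood of $H_0$.
\end{lemma}

\begin{proof}
On the closed hemisphere $|\xi|^2+t^2=1$, $t\ge0$, put $Y=A(\xi)+tH_0$. At each point we choose a vector $a$ for which $A(a)$ is positive definite on $\ker Y$. If $t=0$, take $a=\nu$. If $\xi=0$, take $a=\mathbf 1$. Otherwise take $a=\nu-K\xi$. For $w\in\ker Y$ we then have
\[
w^*A(a)w=w^*A(\nu)w+Kt\,w^*H_0w .
\]
If $H_0w=0$ and $w\neq0$, then $A(\xi)w=0$ and the first term is positive. So a large $K$ works, by Finsler's lemma on $\ker Y$.

By the same lemma, $A(a)+KY^2>0$ at the given point for large $K$, and hence on a neighbourhood of it. Choose the neighbourhoods of points with $t>0$ away from the equator $t=0$. Take a finite subcover and combine the vectors $a$ by a smooth partition of unity. The resulting map equals $\nu$ near the equator, and satisfies $A(a)+KY^2\ge2\gamma I$. Small changes of $H_0$ preserve this inequality with $\gamma$ in place of $2\gamma$. Finally put $\eta=\xi/t$.
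\end{proof}

\begin{lemma}\label{div}
Let $\varphi\in C_c^\infty(\R)$ and $B\in\C^{k\times k}$. If $w\in L^2(\R;\C^k)$ vanishes on the negative half-line, then its Fourier transform $\hat w(s)=\int e^{-ist}w(t)\,dt$ satisfies
\[
\Bigl|\int\varphi(s)\hat w(s)\,ds\Bigr|^2\le K\int|(sI-B)\hat w(s)|^2\frac{ds}{1+s^2}.
\]
Here $K$ depends only on $k$ and on bounds for $\|B\|$, for the support of $\varphi$ and for its $C^k$ norm.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_k$ be the eigenvalues of $B$, and put $\varpi(s)=\prod_j(s-\re z_j)$. For real $s$ we have $|\varpi(s)|\le|\det(sI-B)|$. Multiplication by the adjugate of $sI-B$ therefore gives
\[
|\varpi(s)\hat w(s)|\lesssim(1+|s|)^{k-1}|(sI-B)\hat w(s)| .
\]
Let $q_0$, of degree less than $k$, be the Hermite interpolant of $\varphi(s)(s-i)^k$ at the zeros of $\varpi$. Then
\[
\varphi(s)(s-i)^k=q_0(s)+\varpi(s)q_1(s).
\]
Divided differences are bounded by derivatives, so $q_1$ and the coefficients of $q_0$ are bounded. For large $|s|$ we have $q_1=-q_0/\varpi$. Hence $|q_1(s)|\lesssim(1+|s|)^{-1}$.

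Both $q_0(s)(s-i)^{-k}$ and $\hat w$ belong to the Hardy space $H^2$ of the lower half-plane, so their product has integral zero. It follows that
\[
\Bigl|\int\varphi\hat w\,ds\Bigr|=\Bigl|\int\frac{q_1\varpi\,\hat w}{(s-i)^k}\,ds\Bigr|
\lesssim\int|(sI-B)\hat w|\frac{ds}{1+s^2}.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

In the next lemma, norms are those of $L^2(\R^d)$, the coordinates are $t_1,\dots,t_d$, and $\partial v$ is the gradient of $v$.

\begin{lemma}\label{obs}
Let the system be noncharacteristic and have a downstream direction. Let $\mathcal H$ be a compact set of matrices $H\ge0$ such that $A(\mathbf 1)$ is positive definite on each $\ker H$. Take $H\in\mathcal H$, with orthogonal projection $\Pi$ onto its range, and take $0<|\theta|\le\pi$ and $G=\prod_l[0,n_l]$ with $3\le n_l\le n$.

Suppose that $v\in H^1(\R^d)$ and $f,g_0,\dots,g_d,r\in L^2(\R^d)$ vanish outside $G$, that $\Pi g_0=g_0$, that $r$ vanishes at distance more than $3$ from $\partial G$, and that
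\begin{equation}\label{Leq}
\cL v:=\sum_{l=1}^dA_l\partial_lv+i\theta Hv=f+\theta g_0+\sum_{l=1}^d\partial_lg_l+r .
\end{equation}
Then, with a constant depending only on the $A_l$ and on $\mathcal H$,
\[
\|v\|^2\lesssim n^2\|f\|^2+nE^2,\qquad E=\|\partial v\|+|\theta|\,\|\Pi v\|+\sum_{l=0}^d\|g_l\|+\|r\| .
\]
\end{lemma}

\begin{proof}
By compactness of $\mathcal H$, we may assume that \eqref{sym} holds with one fixed map $a$. Let $T_j$ be the Fourier multiplier with the bounded real symbol $a_j(\xi/\theta)$. Put $F=n\|f\|+\sqrt n\,E$.

Split $r$ into $2d$ pieces, each supported in a slab of width $3$ along one face of $G$. If a function $w$ is supported in a slab of width $\lambda$ normal to $e_j$, then the Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{slab}
\sup_{\xi_j}\int|\hat w(\xi)|^2\prod_{l\ne j}d\xi_l\lesssim\lambda\|w\|^2 .
\end{equation}

\emph{Step 1: positivity.} Since $\widehat{\cL v}=i(A(\xi)+\theta H)\hat v$, inequality \eqref{sym} gives
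\[
\gamma|\hat v|^2\le\hat v^*A(a(\xi/\theta))\hat v+K\frac{|\widehat{\cL v}|^2}{\theta^2+|\xi|^2}.
\]
The last quotient is $\lesssim|\hat v|^2$. As $v$ is supported in $G$, its integral over $|\xi|<\epsilon/n$ is $\lesssim\epsilon^d\|v\|^2$. Fix $\epsilon$ so small that this part is absorbed on the left.

On $|\xi|\ge\epsilon/n$, insert \eqref{Leq}. The term $f$ contributes $\lesssim n^2\|f\|^2$, and the $g_l$ contribute $\lesssim E^2$. For a piece of $r$ normal to $e_j$, use \eqref{slab} and $2|\xi|^2\ge\xi_j^2+\epsilon^2/n^2$. Its contribution is $\lesssim n\|r\|^2$. Hence
\begin{equation}\label{pos}
\|v\|^2\lesssim\sum_j|\langle A_jv,T_jv\rangle|+F^2 .
\end{equation}

\emph{Step 2: traces.} We claim that
\begin{equation}\label{trace}
\|T_jv\|_{L^2(\partial G)}\lesssim\sqrt n\,\|f\|+\sum_{l=0}^d\|g_l\|+\|r\| .
\end{equation}
Consider the hyperplane $t_1=0$. The other faces are treated in the same way, after translation and reflection. Since $v$ has zero trace there, we may replace $a_j$ by $a_j-\nu_j$, which is supported in a ball $|\eta|\le R$.

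Write $\xi=(\xi_1,\xi')$ and $\xi_1=|\theta|s$. For $|\xi'|\le R|\theta|$,
\[
A(\xi)+\theta H=|\theta|A_1(sI-B),\qquad B=-|\theta|^{-1}A_1^{-1}\bigl(A(0,\xi')+\theta H\bigr),
\]
and $B$ is uniformly bounded. Since $v=0$ for $t_1<0$, Lemma~\ref{div} applies for almost every such $\xi'$ after rescaling $t_1$. Integration over $\xi'$ yields
\[
\|T_jv\|^2_{L^2(t_1=0)}\lesssim\int_{|\xi'|\le R|\theta|}\kappa(\xi_1)\,|\widehat{\cL v}(\xi)|^2d\xi,
\qquad \kappa(\xi_1)=\frac{|\theta|}{\theta^2+\xi_1^2}.
\]
Insert \eqref{Leq} again. On this region $\kappa(\xi_1)(\theta^2+|\xi|^2)\lesssim|\theta|\le\pi$, which handles the $g_l$. Since $\int\kappa=\pi$, inequality \eqref{slab} handles $f$ and the pieces of $r$ normal to $e_1$. For a piece normal to $e_l$ with $l\ne1$, use $\kappa\le1/|\theta|$, the restriction $|\xi_l|\le R|\theta|$, and \eqref{slab}. This proves \eqref{trace}.

\emph{Step 3: the commutator.} The operator $\cL$ is skew and commutes with the self-adjoint operator $T_j$. Also $\cL(t_jv)=t_j\cL v+A_jv$. Therefore
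\begin{equation}\label{comm}
|\langle A_jv,T_jv\rangle|\le|\langle\cL v,T_j(t_jv)\rangle|+|\langle\cL v,t_jT_jv\rangle| .
\end{equation}
The function $t_jv$ satisfies an equation of the form \eqref{Leq} with data $t_jf+A_jv-g_j$, $t_jg_l$ and $t_jr$. So \eqref{trace} applies to it as well. Both test functions $\psi=T_j(t_jv)$ and $\psi=t_jT_jv$ thus satisfy, with norms taken over $G$,
\[
\|\psi\|\lesssim n\|v\|,\qquad \|\partial\psi\|+|\theta|\,\|\Pi\psi\|\lesssim\|v\|+nE,\qquad
\|\psi\|_{L^2(\partial G)}\lesssim\sqrt n\,(F+\|v\|).
\]
Integrating inward from the faces, we see that the norm of $\psi$ over the support of $r$ is also $\lesssim\sqrt n\,(F+\|v\|)$. Pair \eqref{Leq} with $\psi$ and integrate the terms $\partial_lg_l$ by parts. This gives
\[
|\langle\cL v,\psi\rangle|\lesssim n\|f\|\|v\|+E(\|v\|+nE)+E\sqrt n\,(F+\|v\|)\lesssim F(F+\|v\|).
\]
Together with \eqref{pos} and \eqref{comm}, we obtain $\|v\|\lesssim F$.
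\end{proof}

A partition of $\Omega=\prod_l\{1,\dots,n_l\}$ is called \emph{regular} if there are integers $s_l\ge1$ such that its subdomains are the intersections of $\Omega$ with the boxes $\prod_l\{j_ls_l+1,\dots,(j_l+1)s_l\}$, $j\in\Z^d$. This includes a single subdomain, and also one subdomain per cell.

\begin{theorem}\label{rate}
Let the system be noncharacteristic and have a downstream direction. Let $\Omega=\prod_l\{1,\dots,n_l\}$, $n=\max_ln_l$ and $0<\omega\le1$.
\begin{enumerate}
\item[(a)] If $P,Q>0$, then for every regular partition
\[
\|x^m-x^*\|\le Ke^{-m/(Kn)}\|x^0-x^*\|,
\]
where $K$ is independent of $n$ and of the partition.
\item[(b)] If there is one subdomain and at least one of $P,Q$ is positive definite, the same estimate holds with an additional factor $n$ on the right.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove that every homogeneous solution satisfies
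\begin{equation}\label{goal}
\sum_{m\ge1}N_m\lesssim nN_0 .
\end{equation}
Indeed, $N_m$ is then halved every $Kn$ steps, and \eqref{xN} gives both statements.

We may assume $P>0$. For in case (b), the reflection $p\mapsto-p$ interchanges $P$ with $Q$ and the two sweeps with each other. The reflected solution has energies $\|\alpha^{m}\|_W^2$, which lie between $N_m$ and $N_{m-1}$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}Q=\operatorname{range}W$. In case (a), $\Pi=I$. Call a sequence $z^m$ of grid functions \emph{small} if $\sum_{m\ge2}\|z^m\|^2\lesssim N_0$.

\emph{Step 1: small quantities.} Since $P>0$, we have $Q^2\le KW$. By Lemma~\ref{energy}, the sequences
\[
x^m-y^m=\nabla_0u^m=Q(\beta^m-\beta^{m-1}),\qquad Qx^m-u^m=W(\alpha^m-\beta^m)
\]
have squared norms $\lesssim\Delta_m$, and so they are small. It follows that $\Pi\nabla_0x$ is small, and that
\begin{equation}\label{bdd}
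\|\Pi x^m\|^2\lesssim N_0\qquad(m\ge1).
\end{equation}
In case (a), both $\nabla_0x$ and $\nabla_0y$ are therefore small. In case (b) there are no cuts. So in both cases $J_l^+y$ differs from $\nabla_lx$, and $J_l^-x$ from a translate of $-\nabla_lx$, by a small sequence. Invertibility of $A_l$ implies $A_l^++A_l^->0$. The bounds on $\Gamma_m^\pm$ now show that $\nabla_lx$ is small for $1\le l\le d$.

\emph{Step 2: a hyperbolic equation in the iteration index.} We have
\[
x=\ell+u,\qquad \ell=Lx-L\nabla_0u-L_1\nabla_0y,\qquad u=Ux-U_1\nabla_0x .
\]
Hence, on $\Omega$,
\[
Mx+L\nabla_0u+\nabla_0(L_1y+U_1x)=0 .
\]
The first two terms are
\begin{align*}
Mx&=\sum_{l\ge1}A_l\nabla_lx-\sum_{l\ge1}\nabla_l\bigl(A_l^-(\nabla_lx)_{\cdot+e_l}\bigr),\\
L\nabla_0u&=W\nabla_0x+\nabla_0\bigl(P(u-Qx)\bigr)-\sum_{l\ge1}\nabla_l\bigl(A_l^+\nabla_0u\bigr).
\end{align*}
The third term occurs only in case (a). Let $\chi_l^+$ and $\chi_l^-$ be the indicator functions of $p_l\equiv1$ and $p_l\equiv0\pmod{s_l}$. Up to a small sequence, $L_1y+U_1x$ equals $\sum_{l\ge1}(\chi_l^+A_l^++\chi_l^-A_l^-)x$. Each $\chi_l^\pm$ can be written as $s_l^{-1}+\nabla_l\sigma$ with $|\sigma|\le1$, and
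\[
\nabla_0\bigl((\nabla_l\sigma)x\bigr)=\nabla_l(\sigma\nabla_0x)-\nabla_0(\sigma_{\cdot-e_l}\nabla_lx).
\]
Put $H=W+\sum_{l\ge1}s_l^{-1}(A_l^++A_l^-)$ in case (a), and $H=W$ in case (b). Collecting terms, we obtain on all of $\Z^d$
\begin{equation}\label{hyp}
H\nabla_0x+\sum_{l\ge1}A_l\nabla_lx=\nabla_0g_0+\sum_{l\ge1}\nabla_lg_l+r .
\end{equation}
Here $g_0=\Pi g_0$ is supported in $\Omega$, the other $g_l$ are supported within distance one of $\Omega$, and all of them are small. The term $r$ vanishes on $\Omega$. Outside $\Omega$ it is defined as $\sum_{l\ge1}(A_l\nabla_lx-\nabla_lg_l)$, so it is small and is supported within distance two of $\Omega$.

In case (a), $H$ lies in the compact set of positive definite matrices $W+\sum_l\tau_l(A_l^++A_l^-)$ with $0\le\tau_l\le1$. In case (b), $A(\mathbf 1)=P-Q$ is the identity on $\ker H=\ker Q$. Thus the hypothesis on $\mathcal H$ in Lemma~\ref{obs} holds in both cases.

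\emph{Step 3: reduction to Lemma~\ref{obs}.} Let $\zeta_m=\min\{1,\max\{0,m-3\}/n\}$ and $z^m=\zeta_mx^m$, with $z^m=0$ for $m\le 3$. This sequence is square summable, by the proof of Theorem~\ref{conv}. It satisfies \eqref{hyp} with $g_l,r$ replaced by $\zeta g_l,\zeta r$, and with the additional source
\[
f^m=(\zeta_m-\zeta_{m-1})(Hx^{m-1}-g_0^{m-1}).
\]
By \eqref{bdd}, $\sum_m\|f^m\|^2\lesssim N_0/n$, and $\Pi\nabla_0z$ is small. The sequences $\nabla_lz$, $l\ge1$, are small as well.

Take the Fourier transform in $m$, with variable $\theta\in[-\pi,\pi]$. The operator $\nabla_0$ becomes multiplication by $1-e^{-i\theta}=i\theta+O(\theta^2)$, whose modulus is comparable to $|\theta|$. Move the remainder $O(\theta^2)H\hat z$ into a term $\theta g_0$ as in \eqref{Leq}. This adds $O(|\theta|\,\|\Pi\hat z\|)$ to $\|g_0\|$ and preserves $\Pi g_0=g_0$.

Next replace every grid function by its multilinear interpolant on $\R^d$. Interpolation commutes with lattice shifts, gives an equivalent norm, and bounds $\partial_l$ by $\nabla_l$. For functions on $\R^d$,
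\[
\nabla_lw=\partial_l\bar w,\qquad \bar w=\int_0^1w(\cdot-se_l)\,ds,\qquad
\|\bar w\|\le\|w\|,\qquad \|\bar w-w\|\le\|\partial_lw\| .
\]
Thus the interpolant $v$ of $\hat z(\theta)$ satisfies \eqref{Leq} on the box $\prod_l[-2,n_l+3]$. The interpolant of the boundary term vanishes on $\prod_l[1,n_l]$, as required. By Parseval's identity, the corresponding quantities $E(\theta)$ satisfy $\int E(\theta)^2d\theta\lesssim N_0$.

Apply Lemma~\ref{obs} and integrate over $\theta$. The result is
\[
\sum_m\|z^m\|^2\lesssim n^2\sum_m\|f^m\|^2+nN_0\lesssim nN_0 .
\]
For $m\ge n+4$ we have $N_m\lesssim\|z^m\|^2+\|z^{m-1}\|^2+\|x^m-y^m\|^2$. For smaller $m$ we use $N_m\le N_0$. This proves \eqref{goal}.
\end{proof}

Let $m_*$ be the least integer such that $\|x^m-x^*\|\le\frac12\|x^0-x^*\|$ for all $x^0$ and all $m\ge m_*$.

\begin{theorem}\label{lower}
Let $P,Q>0$. For every partition of $\Omega$ we have $m_*\ge\gamma\|M^{-1}\|$. In particular, $m_*\ge\gamma n$ if $\Omega=\{1,\dots,n\}^d$.
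\end{theorem}

\begin{proof}
Let $b=0$ and $x^0=x$. The first iteration gives
\[
(I-L_0)(y^1-x)=-Mx,\qquad (I-U_0)(x^1-x)=y^1-x,\qquad u^1-u^0=U_0(x^1-x).
\]
We have $\re\langle L_0w,w\rangle\le\|w\|_P^2$, and hence $\re\langle(I-L_0)w,w\rangle\ge\|w\|_Q^2$. So $(I-L_0)^{-1}$ is uniformly bounded, and so is $(I-U_0)^{-1}$.

The differences of consecutive iterates therefore form a homogeneous solution with initial energy $\lesssim\|Mx\|^2$. By Lemma~\ref{energy} and \eqref{xN}, $\|x^m-x\|\lesssim m\|Mx\|$. Taking $m=m_*$ gives $\|x\|\lesssim m_*\|Mx\|$ for every $x$.

On the cube, choose $x_p=\phi(p/n)w$ with fixed nonzero $\phi\in C_c^\infty((0,1)^d)$ and $w\in\C^k$. Then $\|Mx\|\lesssim\|x\|/n$, and $x\neq0$ for large $n$. The remaining values of $n$ are covered by $m_*\ge1$.
\end{proof}

\section{Applications to the Euler equations and to Friedrichs systems}

Let $d\ge2$. Linearize the Euler equations at a uniform flow with velocity $V$ and sound speed $c>0$. In symmetrizing variables (pressure, velocity, entropy),
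\begin{equation}\label{euler}
A(\xi)=(V\cdot\xi)I+c\begin{pmatrix}0&\xi^T&0\\ \xi&0&0\\0&0&0\end{pmatrix}\in\R^{(d+2)\times(d+2)} .
\end{equation}
The eigenvalues are $V\cdot\xi$ and $V\cdot\xi\pm c|\xi|$. We consider the \emph{characteristic splitting} used in \cite{ZLX} and the \emph{LU-SGS splitting} of \cite{YJ}. They are, respectively,
\[
A_l^\pm=\tfrac12(|A_l|\pm A_l)\qquad\text{and}\qquad A_l^\pm=\tfrac12(\lambda_lI\pm A_l),\quad \lambda_l\ge|V_l|+c,
\]
where $|A_l|=(A_l^2)^{1/2}$. For the first we assume $V\ne0$, so that $C>0$. For the second, $P,Q>0$ even when $\omega=1$, because
\[
\|A(\mathbf 1)\|\le\sum_l|V_l|+c\sqrt d<\sum_l\lambda_l .
\]
By Theorem~\ref{conv}, the method \eqref{it} converges for both splittings, on every grid and for every partition.

\begin{theorem}\label{eul}
Suppose that $|V|\ne c$ and that $V_l\notin\{0,c,-c\}$ for all $l$. Let $\Omega=\{1,\dots,n\}^d$.
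\begin{enumerate}
\item[(a)] Take the LU-SGS splitting with $0<\omega\le1$, or the characteristic splitting with $0<\omega<1$. Then for all regular partitions
\[
\|x^m-x^*\|\le Ke^{-m/(Kn)}\|x^0-x^*\|,\qquad \gamma n\le m_*\le Kn .
\]
\item[(b)] For the characteristic splitting with $\omega=1$ and one subdomain,
\[
\|x^m-x^*\|\le Kn\,e^{-m/(Kn)}\|x^0-x^*\| .
\]
In particular, the iteration matrix has spectral radius at most $1-\gamma/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition on the $V_l$ says that the system is noncharacteristic. We check that $V$ is a downstream direction. If $|V|>c$, then $A(V)>0$. If $|V|<c$ and $A(\xi)w=0$ with $\xi,w\ne0$, then $V\cdot\xi=0$ and the pressure component of $w$ vanishes. Hence $w^*A(V)w=|V|^2|w|^2>0$. Part (a) now follows from Theorems~\ref{rate} and \ref{lower}.

For (b) we must show that $P>0$ or $Q>0$. By reflection we may assume $V_1>0$. Suppose $Pw=0$ with $w\ne0$. Then $w$ lies in the negative spectral subspace of every $A_l$. For $l=1$ this forces $w$ to be a multiple of $(1,-e_1,0)$. That vector has a nonzero component in each of the three eigenspaces of $A_2$. So $A_2$ is negative definite, and $Q\ge A_2^->0$. Theorem~\ref{rate}(b) applies.
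\end{proof}

The energy argument also tolerates variable coefficients. Let $\omega=1$, and let the blocks $A_l^\pm(p)\ge0$, $1\le l\le d$, depend on $p\in\Z^d$. Define $L$ and $U$ as before, using the blocks $A_l^\pm(p)$ in row $p$. With Hermitian matrices $Z(p)$, set
\begin{align*}
P(p)&=\tfrac12\sum_l\bigl(A_l^+(p)+A_l^+(p+e_l)\bigr)+\tfrac12Z(p),\\
Q(p)&=\tfrac12\sum_l\bigl(A_l^-(p)+A_l^-(p-e_l)\bigr)+\tfrac12Z(p),
\end{align*}
and let $D=P+Q$ and $M=D-L-U$.

\begin{theorem}\label{var}
Suppose that for all $p$ and $l$
\[
\|A_l^\pm(p)\|\le\Lambda,\qquad \sum_lA_l^\pm(p)\ge\Lambda^{-1}I,\qquad \sigma I\le Z(p)\le\Lambda I,
\]
where $\sigma>0$. Suppose also that each $A_l^\pm$ changes by at most $\varepsilon$ in norm between neighbouring points. There is $K=K(\Lambda,d,k)$ with the following property. If $\varepsilon\le1/K$ and $\sigma\ge K\varepsilon^2$, then for every finite grid and every partition the method \eqref{it} satisfies
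\[
\|x^m-x^*\|\le Ke^{-\sigma m/K}\|x^0-x^*\| .
\]
\end{theorem}

\begin{proof}
The Hermitian part of $M$ is at least $\sigma I$, so $x^*$ exists. Put $W=PD^{-1}Q$ at each point. Define $N_m$ as before, weighting each term of $\Gamma_m^\pm$ and $S_m^\pm$ with the block of its own edge. Identity \eqref{id} holds point by point and is invariant under congruence. With $h=Py-\ell^m$ it reads
\[
\|\beta\|_W^2-\|\alpha\|_W^2=2\re\langle h,y\rangle+\|h\|^2_{Q^{-1}}-\|h\|^2_{P^{-1}} .
\]
Let $\tilde P=\sum_lA_l^+(p)+\frac12Z(p)$, so that $P-\tilde P=O(\varepsilon)$. Then
\[
h=\tilde h+(P-\tilde P)y,\qquad \tilde h=\sum_lA_l^+J_l^+y+\tfrac12Zy .
\]
The choice of $P$ makes the sums telescope as in \eqref{tel}, and the Cauchy--Schwarz inequality bounds $\tilde h$:
\[
2\re\langle h,y\rangle=\Gamma_m^++S_m^+-S_{m-1}^++\|y\|_Z^2,\qquad
\|\tilde h\|^2_{\tilde P^{-1}}\le\Gamma_m^++\tfrac12\|y\|_Z^2 .
\]
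For small $\varepsilon$ we have $P^{-1}-Q^{-1}\le(1-\gamma)\tilde P^{-1}$. Young's inequality then gives
\[
\|h\|^2_{P^{-1}}-\|h\|^2_{Q^{-1}}\le\|\tilde h\|^2_{\tilde P^{-1}}+K'\varepsilon^2\|y\|^2 .
\]
So the forward sweep lowers the energy by at least $(\sigma/2-K'\varepsilon^2)\|y^m\|^2\ge\frac\sigma4\|y^m\|^2$. In the same way, the backward sweep lowers it by at least $\frac\sigma4\|x^m\|^2$.

Since $N_m\lesssim\|x^m\|^2+\|x^{m-1}\|^2+\|y^m\|^2$, we get $N_{m-2}-N_m\ge\gamma\sigma N_m$. Finally $\|x^m\|^2\lesssim N_{m-1}$, as in \eqref{xN}.
\end{proof}

For instance, consider the system $\sum_l\partial_l(A_lw)+Bw=f$ with Hermitian coefficients that are bounded in $C^2$. Assume Friedrichs' positivity condition $B+\frac12\sum_l\partial_lA_l\ge\mu I$ with $\mu>0$. Discretize by finite volumes of width $1/n$, using the splitting $\frac12(\lambda I\pm A_l)$ at the faces with $\lambda>\sup\|A_l\|$. Then $\varepsilon=O(1/n)$ and
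\[
Z=n^{-1}\Bigl(B+\tfrac12\sum_l\partial_lA_l\Bigr)+O(n^{-2}).
\]
Hence $m_*=O(n)$ for large $n$, however small the fixed number $\mu$ is, and for arbitrary partitions.

\section{Examples}

The examples concern \eqref{euler} on $\Omega=\{1,\dots,n\}^d$, with any partition. We fix a nonzero $\phi\in C_c^\infty((0,1)^d)$.

\begin{example}[Sonic flow]
Let $|V|=c$ and $P,Q>0$. Put $\xi_0=V/c$. The kernel of $A(\xi_0)$ is spanned by $w=(1,-\xi_0,0)$, and
\[
w^*A_lw=2V_l-2c\,\xi_{0,l}=0\qquad(1\le l\le d).
\]
Thus there are vectors $w_l$ with $A(\xi_0)w_l=A_lw$. For $R\ge1$ let
\[
X(t)=e^{iR\xi_0\cdot t}\Bigl(\phi(t)w+\frac iR\sum_l\partial_l\phi(t)\,w_l\Bigr).
\]
In $\sum_lA_l\partial_lX$ the terms of order $R$ and of order $1$ cancel, so this expression is $O(R^{-1})$. The second derivatives of $X$ are $O(R^2)$. For $x_p=X(p/n)$ and $R=n^{1/3}$, Taylor's formula gives, for large $n$,
\[
\|Mx\|\lesssim\Bigl(\frac1{Rn}+\frac{R^2}{n^2}\Bigr)\|x\|\lesssim n^{-4/3}\|x\| .
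\]
By Theorem~\ref{lower}, $m_*\ge\gamma n^{4/3}$.

The noncharacteristic condition can hold here, for example for $V=c\,\mathbf 1/\sqrt d$. So the downstream direction cannot be dropped from Theorem~\ref{rate}. Under the other hypotheses of Theorem~\ref{eul}(a), $m_*$ is of exact order $n$ if and only if the Mach number $|V|/c$ differs from one.
\end{example}

\begin{example}[Fluid at rest]
Let $V=0$ and use the LU-SGS splitting. The entropy vector $w=(0,0,1)$ satisfies $A_lw=0$ for all $l$. So $x_p=\phi(p/n)w$ gives $\|Mx\|\lesssim n^{-2}\|x\|$. Theorems~\ref{conv} and \ref{lower} show that $m_*$ is of exact order $n^2$. The exponent in Theorem~\ref{conv} therefore cannot be improved in general.
\end{example}

\section{Conclusions}

The block symmetric Gauss--Seidel method converges for every constant-coefficient upwind matrix \eqref{sys}, and the parallel form \eqref{it} converges for every partition. For the linearized Euler equations with the LU-SGS splitting, on a cube with noncharacteristic faces and away from Mach one, the iteration count is of exact order $n$. This holds uniformly over regular partitions, without overlap or a coarse grid. Sonic flow and a fluid at rest are provably slower.

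We have not determined the exact order at Mach one, or for moving flows that are characteristic on a grid face. For these cases we have the general upper bound of Theorem~\ref{conv}. Reflecting walls, unstructured meshes and the usual hybrid interface exchange are not covered by our results.

\end{document}
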